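# How much divergence can d features retain against M alternatives?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A mismatched universal test has small variance when its function class has small dimension $d$, but it then sees only part of the divergence between the hypotheses. We determine how large a part can be guaranteed when the $d$ features are tailored to a list of $M$ alternatives, on a finite alphabet of unrestricted size. Let $D$ be the divergence from the null, averaged over the list. Let $R$ be the average mismatched divergence that the best linear class retains in the least favorable such problem. For $2\le d\le M$ we prove the following:

(i) For every $D>0$, the quantity $e^R-1$ lies within a factor of 10 of $(d/M)(e^D-1)$.

(ii) The largest possible loss $D-R$ is $\log(M/d)+O(1)$. When $d$ and $M/d$ are large, this worst-case loss is smaller than that of logarithmic classes by at least $\log(e/2)-o(1)$.

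(iii) A guarantee of the form (i) also holds in expectation for random sign features, against any single alternative to a uniform null, with $M$ the alphabet size.

The converse rests on an information inequality for linear statistics of a Dirichlet vector.

## I. INTRODUCTION

Suppose that i.i.d. observations have marginal $\pi^0$ under the null hypothesis, and one of $\pi^1,\dots,\pi^M$ otherwise. The universal test of Huang, Unnikrishnan, Meyn, Veeravalli and Surana [1], developed further in [2], fixes features $\psi=(\psi_1,\dots,\psi_d)^\intercal$. It rejects the null when the empirical distribution has large *mismatched divergence*,
$$D^{\rm MM}_\psi(\mu\|\pi^0)=\sup_{r\in\mathbb R^d}\big\{\mu(r^\intercal\psi)-\Lambda_{\pi^0}(r^\intercal\psi)\big\},\qquad \Lambda_\pi(f)=\log\pi(e^f).$$
The normalized asymptotic bias and variance of this statistic are $d/2$, which argues for few features. On the other hand, the test detects $\pi^i$ at false-alarm exponents below $D^{\rm MM}_\psi(\pi^i\|\pi^0)$, and fails at larger ones. With all $M$ log-likelihood ratios as features, this limit equals $D(\pi^i\|\pi^0)$.

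How much of the divergence can always be kept with $d<M$ features? Write $D$ for its average over the list. Keeping the $d$ best log-likelihood ratios retains $(d/M)D$. Merging the alternatives into $d$ clusters retains $D-\log\lceil M/d\rceil$. Huang and Meyn [3] showed that a $d$-dimensional exponential family can contain exponentially many easily distinguishable distributions, so one might hope to do far better, as in the Johnson–Lindenstrauss lemma.

We show that the worst-case answer is governed by one formula,
$$e^R-1\ \asymp\ \frac dM\,(e^D-1).\tag{1}$$
It has three regimes:

(i) For bounded $D$, the retained fraction is of order $d/M$.

(ii) For $1\ll D\le\log(M/d)$, the retained divergence is of order $de^D/M$. This exceeds both elementary guarantees by an unbounded factor.

(iii) For larger $D$, all but $\log(M/d)+O(1)$ is retained.

For example, retaining half of the divergence in every problem takes on the order of $1+Me^{-D/2}$ features. Exponential savings in dimension can therefore be guaranteed only when $D$ is at least of order $\log M$.

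The feature extraction problem was posed in [3], where algorithms are given. It is essentially the *sufficient dimensionality reduction* of Globerson and Tishby [4], who observed the symmetry used in Lemma 2.3. For weak dependence it reduces to a singular value decomposition [5], which corresponds to regime (i). Rauh [6] proved a lower bound $\log(N/(d+1))$ on the worst-case divergence from an exponential family on $N$ letters. There the alternative is chosen after the features, so the bound says nothing about a list known in advance. The same low-rank constraint is known in machine learning as the softmax bottleneck [7], [8]. To our knowledge, none of this work determines the worst-case retention for a known list.

## II. FEATURE EXTRACTION

### A. Notation

Logarithms are natural, $\gamma$ is Euler's constant, and $u$ is the uniform distribution on $[M]=\{1,\dots,M\}$. A *problem* consists of a finite alphabet $\mathsf Z$ and strictly positive distributions $\pi^0,\dots,\pi^M$ on it. Its average divergence, and the part retained by $d$ features, are
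$$\bar D=\frac1M\sum_{i=1}^M D(\pi^i\|\pi^0),\qquad \bar D_d=\sup_{\psi:\mathsf Z\to\mathbb R^d}\frac1M\sum_{i=1}^M D^{\rm MM}_\psi(\pi^i\|\pi^0).$$
We study the two worst-case quantities
$$R(M,d,D)=\inf\{\bar D_d:\bar D=D\},\qquad \Delta(M,d)=\sup(\bar D-\bar D_d),$$
each taken over all problems with $M$ alternatives.

For $\delta\in(0,1]$ put
$$G_\delta(t)=\log\big(1+\delta(e^t-1)\big).$$
This function is convex and increasing, with slope at most one. We often use the variational bound $\mu(f)-\Lambda_\pi(f)\le D(\mu\|\pi)$.

### B. Retained divergence

**Proposition 2.1.** For $2\le d\le M$ and $D>0$,
$$\frac d{10M}\ \le\ \frac{d-1}{2M+3(d-1)}\ \le\ \frac{e^{R(M,d,D)}-1}{e^D-1}\ \le\ \frac{10d}M.\tag{2}$$

**Proposition 2.2.** Let $2\le d\le M$.

(i) The worst-case loss of linear classes satisfies
$$\log\frac M{d+1}-1-\gamma\ \le\ \Delta(M,d)\ \le\ \log\Big(\frac{2M}{e(d-1)}+e-e^{-1}\Big).\tag{3}$$

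(ii) If linear classes are replaced by the logarithmic classes $\{\log(r^\intercal\psi):r^\intercal\psi>0\}$ of [1], the worst-case loss is at least $\log(M/d)$.

As $d$ and $M/d$ grow, the gap in (3) tends to $\gamma+\log2\approx1.27$. The proofs are given in Sec. III.

### C. Exchanging letters and hypotheses

Let $W\sim u$, and let $Z\sim\pi^W$ given $W$. Denote by $\bar\pi$ the law of $Z$, and by $p_z$ the law of $W$ given $Z=z$. Then
$$\bar D=D(\bar\pi\|\pi^0)+I(W;Z),\qquad I(W;Z)=\mathsf E\,D(p_Z\|u).\tag{4}$$
A *softmax model of width $d$* is a family of distributions on $[M]$ of the form
$$q_z(i)=\frac1M\exp\big\{c_i+r_i^\intercal\psi(z)-L(\psi(z))\big\},\qquad L(v)=\log\frac1M\sum_je^{c_j+r_j^\intercal v},\tag{5}$$
with $c_i\in\mathbb R$ and $r_i,\psi(z)\in\mathbb R^d$. Let $J_d$ be the supremum of $\mathsf E\log(Mq_Z(W))$ over these models.

**Lemma 2.3.** $D(\bar\pi\|\pi^0)+J_{d-1}\le\bar D_d\le D(\bar\pi\|\pi^0)+J_d$.

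*Proof.* Given a model of width $d-1$, put $f_i(z)=\log\big(Mq_z(i)\bar\pi(z)/\pi^0(z)\big)$. Up to a constant, each $f_i$ is in the span of $\psi$ and the one further feature $\log(\bar\pi/\pi^0)-L(\psi)$. The numbers $\pi^0(e^{f_i})$ have average one, so the numbers $\Lambda_{\pi^0}(f_i)$ have average at most zero. Also
$$\frac1M\sum_i\pi^i(f_i)=D(\bar\pi\|\pi^0)+\mathsf E\log(Mq_Z(W)).$$
This gives the first inequality.

For the second, take any $\psi$ and $r_1,\dots,r_M$ of dimension $d$, and set $c_i=-\Lambda_{\pi^0}(r_i^\intercal\psi)$. Then
$$\frac1M\sum_i\big\{\pi^i(r_i^\intercal\psi)-\Lambda_{\pi^0}(r_i^\intercal\psi)\big\}=\mathsf E\log(Mq_Z(W))+\bar\pi\big(L(\psi)\big).$$
Since $\pi^0(e^{L(\psi)})=1$, the last term is at most $D(\bar\pi\|\pi^0)$. ∎

Taking $c_i=0$ and $r_i=\xi(i)$, and optimizing each $\psi(z)$ separately, gives
$$J_k\ge\mathsf E\,D^{\rm MM}_\xi(p_Z\|u)\qquad\text{for every }\xi:[M]\to\mathbb R^k.\tag{6}$$
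The list of hypotheses has become an alphabet, and each posterior $p_z$ an alternative on it.

## III. BOUNDS ON THE MISMATCHED DIVERGENCE

### A. Random features

For any fixed $\xi:[M]\to\mathbb R^k$, Carathéodory's theorem gives a distribution $\mu$ on at most $k+1$ letters with $\mu(\xi)=u(\xi)$. Its mismatched divergence from $u$ is zero, while its divergence is at least $\log(M/(k+1))$; compare [6]. Randomization removes this blind spot.

**Proposition 3.1.** Let $\xi(1),\dots,\xi(M)$ be independent and uniform on $\{-1,1\}^k$. For every distribution $\mu$ on $[M]$:

(i) $\mathsf E\,D^{\rm MM}_\xi(\mu\|u)\ge G_\delta\big(D(\mu\|u)\big)$, where $\delta=k/(2M+3k)$.

(ii) $\mathsf E\,D^{\rm MM}_\xi(\mu\|u)\ge D(\mu\|u)-\log\big(\frac{2M}{ek}+e-e^{-1}\big)$.

The proof starts from the fact that $k$ random features do at least as well as the full function class under a quadratic penalty. Sign projections are taken from [9], and a similar effect is known in least squares [10].

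**Lemma 3.2.** For every $a\in\mathbb R^M$, regarded as a function on $[M]$,
$$\mathsf E\,D^{\rm MM}_\xi(\mu\|u)\ge\mu(a)-\Lambda_u(a)-\frac1{2k}\sum_ia_i^2.\tag{7}$$

*Proof.* Take $r=k^{-1}\sum_ja_j\xi(j)$, so that
$$f(i):=r^\intercal\xi(i)=a_i+\frac1k\sum_{j\ne i}a_j\,\xi(j)^\intercal\xi(i).$$
Then $\mathsf Ef(i)=a_i$. Conditioning on $\xi(i)$ gives
$$\mathsf Ee^{f(i)}=e^{a_i}\prod_{j\ne i}\cosh^k(a_j/k)\le\exp\Big(a_i+\frac1{2k}\sum_ja_j^2\Big).$$
Now use $\mathsf E\Lambda_u(f)\le\log\mathsf E\,u(e^f)$. ∎

*Proof of Prop. 3.1 (i).* Put $\kappa=M/k$ and $y_i=M\mu(i)$. Since $\Lambda_u(a)\le u(e^a)-1$, optimizing (7) coordinatewise gives
$$\mathsf E\,D^{\rm MM}_\xi(\mu\|u)\ge\frac1M\sum_ig(y_i),\qquad g(y)=\max_{a\in\mathbb R}\big\{ya-e^a+1-\tfrac12\kappa a^2\big\}.$$
The maximizer solves $y=e^a+\kappa a$. Hence $g(1)=g'(1)=0$ and $1/g''(y)=e^a+\kappa$.

Let $b=2\kappa+2$, so that $\delta=1/(1+b)$, and define
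$$\ell(y)=y\log\frac{y+b}{1+b}-\frac{y-1}{1+b}.$$
Then $\ell(1)=\ell'(1)=0$ and $1/\ell''(y)=y+b^2/(y+2b)$. To prove $g\ge\ell$ on $[0,\infty)$, it suffices to show
$$e^a+\kappa\le y+\frac{b^2}{y+2b}.\tag{8}$$

If $y\le1$, then $a\le0$ and the left side is at most $1+\kappa=b/2$. The right side increases in $y$ and equals $b/2$ at $y=0$, so (8) holds.

If $y\ge1$, then $a\ge0$ and (8) is equivalent to $\kappa(1-a)(y+2b)\le b^2$. This is clear for $a\ge1$. For $0\le a\le1$ we have $(1-a)e^a\le1$ and $(1-a)(\kappa a+2b)\le2b$. Therefore
$$\kappa(1-a)(y+2b)\le\kappa(1+2b)=4\kappa^2+5\kappa\le b^2.$$

Finally, the $y_i$ have average one, so Jensen's inequality gives
$$\frac1M\sum_i\ell(y_i)=\sum_{i:\,\mu(i)>0}\mu(i)\,G_\delta(\log y_i)\ge G_\delta\big(D(\mu\|u)\big).\qquad∎$$

*Proof of Prop. 3.1 (ii).* Put $K=(e^2-1)/2$, $t_i=k\mu(i)$ and $a_i=\log(1+Kt_i)$. Then $\Lambda_u(a)=\log(1+Kk/M)$, and (7) gives
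$$D(\mu\|u)-\mathsf E\,D^{\rm MM}_\xi(\mu\|u)\le\log\Big(\frac Mk+K\Big)+\sum_{i:\,\mu(i)>0}\mu(i)\Big(\log t_i-a_i+\frac{a_i^2}{2t_i}\Big).$$
With $t=(e^a-1)/K$, the derivative of $\log t-a+a^2/(2t)$ with respect to $a>0$ is
$$\frac{Ka}{e^a-1}\Big[\frac1{Ka}+1-\frac a{2(1-e^{-a})}\Big].$$
The bracket is strictly decreasing and vanishes at $a=2$, where $t=2$. The maximum is therefore $\log2-1$. Since $2K/e=e-e^{-1}$, the claim follows. ∎

*Proof of the lower bounds in (2) and the upper bound in (3).* Take $k=d-1$ and average (6) over the random signs. Prop. 3.1 (i) and convexity give $J_{d-1}\ge G_\delta(I(W;Z))$. By Lemma 2.3, (4) and the slope bound on $G_\delta$,
$$\bar D_d\ge\bar D-I(W;Z)+G_\delta\big(I(W;Z)\big)\ge G_\delta(\bar D).$$
This is the middle inequality in (2). The first holds because $d/2\le d-1\le M$. Using Prop. 3.1 (ii) in the same way gives the upper bound in (3). ∎

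### B. Dirichlet alternatives

Sparse posteriors need not be hard to fit. If each $p_z$ is uniform on a set $A_z$ of at most $k$ labels, the logits $-t\prod_{j\in A_z}(i-j)^2$ have width $2k$ and recover $p_z$ as $t\to\infty$. We use instead posteriors with mass at every scale.

Let $M\ge2$ and $\theta>0$. Let $S$ have the Dirichlet distribution with all $M$ parameters equal to $\theta/M$, and let $W$ have distribution $S$ given $S$. Then $W$ is uniform.

**Lemma 3.3.** For any $r_1,\dots,r_M\in\mathbb R^d$, the statistic $T=\sum_iS_ir_i$ satisfies
$$I(W;T)\le d/\theta.$$

The proof combines Sethuraman's fixed-point equation [11] with a volume computation familiar from the entropy theory of stationary measures [12]. Bounding the information in linear measurements is also a standard route to converses in sparse recovery [13].

*Proof.* After an affine change of coordinates, the $r_i$ affinely span $\mathbb R^k$ for some $k\le d$. The case $k=0$ is trivial.

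We first check that the differential entropy $h(T)$ is finite. It is bounded above because $T$ is bounded. Relabel so that $r_1,\dots,r_{k+1}$ are affinely independent, and put $\sigma=S_1+\dots+S_{k+1}$. Given the other coordinates of $S$, the vector $T$ is a translate of $\sigma$ times a fixed nonsingular affine image of a $k$-dimensional Dirichlet vector. Thus $T$ has a density, and $h(T)\ge\text{const}+k\,\mathsf E\log\sigma>-\infty$.

Given $W=i$, the vector $S$ is Dirichlet with its $i$th parameter increased by one. Represent it by normalized gamma variables, adding an independent standard exponential variable to the $i$th. This shows that $(W,S)$ can be realized as
$$S=B\,\mathbf e_W+(1-B)S',$$
where $\mathbf e_i$ is the $i$th unit vector. Here $W$, $B$ and $S'$ are independent, $B\sim{\rm Beta}(1,\theta)$, and $S'$ has the same law as $S$. Hence $T=Br_W+(1-B)T'$, with $T'$ distributed as $T$ and independent of $(W,B)$. Therefore
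$$I(W;T)\le I(W,B;T)=h(T)-\big[h(T')+k\,\mathsf E\log(1-B)\big]=\frac k\theta,$$
since $-\log(1-B)$ is exponential with rate $\theta$. ∎

The bound survives arbitrary nonlinear features of $S$.

**Proposition 3.4.** Let $Z$ be any function of $S$ with finitely many values. Every softmax model of width $d$ satisfies
$$\mathsf E\log(Mq_Z(W))\le d/\theta.$$

*Proof.* Form $T$ from the vectors $r_i$ in (5), and let $V=\mathsf E[\psi(Z)\mid T]$. Since $\mathsf E[r_W\mid S]=T$,
$$\mathsf E[r_W^\intercal\psi(Z)]=\mathsf E[T^\intercal\psi(Z)]=\mathsf E[T^\intercal V]=\mathsf E[r_W^\intercal V].$$
Convexity of $L$ gives $\mathsf EL(\psi(Z))\ge\mathsf EL(V)$. Thus
$$\mathsf E\log(Mq_Z(W))\le\mathsf E\big[c_W+r_W^\intercal V-L(V)\big]\le I(W;T).$$
The last step is the variational bound, applied conditionally on $T$. Now use Lemma 3.3. ∎

The information available in the whole vector $S$ is
$$J(\theta):=I(W;S)=\mathsf E\log(MS_W)=\log M+\Psi(1+\theta/M)-\Psi(1+\theta),$$
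where $\Psi$ is the digamma function. It is continuous in $\theta$ and tends to zero as $\theta\to\infty$. For $x\ge0$ we have the standard bounds
$$\max\{-\gamma,\ \log(x+\tfrac12)\}\le\Psi(1+x)\le\log(1+x).$$
They give
$$J(\theta)\ge\log\frac M{\theta+1}-\gamma,\qquad e^{J(\theta)}-1\ge\frac{M/2-1}{\theta+1}.\tag{9}$$

*Proof of the upper bound in (2) and the lower bound in (3).* We first show that
$$R(M,d,D)\le D-J(\theta)+d/\theta\qquad\text{whenever }D\ge J(\theta).\tag{10}$$
Partition the simplex into finitely many cells of positive probability, at least two in number. Let $Z$ be the cell containing $S$, and let $\pi^i$ be the law of $Z$ given $W=i$. These laws are strictly positive.

We have $I(W;Z)\le J(\theta)$. Moreover $I(W;Z)=\mathsf E\,D(\mathsf E[S\mid Z]\,\|\,u)$ tends to $J(\theta)$ as the mesh shrinks, by uniform continuity. Choose a strictly positive $\pi^0$ with $D(\bar\pi\|\pi^0)=D-I(W;Z)$. Then $\bar D=D$ by (4). Lemma 2.3 and Prop. 3.4 give $\bar D_d\le D-I(W;Z)+d/\theta$, and refining the partition proves (10).

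Taking $\theta=d$ in (10) and using (9) proves the lower bound in (3).

For (2), write $R=R(M,d,D)$ and $\delta=10d/M$. If $\delta\ge1$, the bound follows from $R\le D$. So assume $M>10d$.

If $D\ge J(d)$, take $\theta=d$. Since $e^{1+\gamma}<5$ and $d+1\le2d$,
$$R\le D+\log\frac{e^{1+\gamma}(d+1)}M\le D+\log\delta.$$
Hence $e^R-1\le\delta e^D-1\le\delta(e^D-1)$.

If $D<J(d)$, choose $\theta>d$ with $J(\theta)=D$. Then $R\le d/\theta<1$ by (10), and $e^D-1\ge M/(5\theta)$ by (9). Hence
$$e^R-1\le(e-1)\frac d\theta\le5(e-1)\frac dM(e^D-1)\le\delta(e^D-1).\qquad∎$$

The same arguments measure the softmax bottleneck.

**Proposition 3.5.** Let $M\ge2$ and $d\ge1$. Over all joint laws of a label $W\in[M]$ and a finite-valued context $Z$, the supremum of the excess log-loss $\inf_q\mathsf E\,D(p_Z\|q_Z)$ of width-$d$ models lies between
$$\log\frac M{d+1}-1-\gamma\qquad\text{and}\qquad\log\Big(\frac{2M}{ed}+e-e^{-1}\Big).$$

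*Proof.* With $r_i=\xi(i)$ and $c_i=0$, the infimum over $\psi(z)$ of $D(p_z\|q_z)$ is $D(p_z\|u)-D^{\rm MM}_\xi(p_z\|u)$. So Prop. 3.1 (ii) gives the upper bound. For uniform $W$,
$$\mathsf E\,D(p_Z\|q_Z)=I(W;Z)-\mathsf E\log(Mq_Z(W)).$$
Prop. 3.4 with $\theta=d$, applied to fine partitions, and (9) give the lower bound. ∎

### C. Logarithmic classes

*Proof of Prop. 2.2 (ii).* Take $\mathsf Z=[M]$, $\pi^0=u$ and $\pi^i=(1-\epsilon)\mathbf e_i+\epsilon u$. Using $f_i=\log(r_i^\intercal\psi)$ against $\pi^i$ loses exactly $D(\pi^i\|Q_i)$, where $Q_i\propto\pi^0\,r_i^\intercal\psi$.

The stochastic matrix $[Q_i(j)]$ has rank at most $d$, and its eigenvalues have modulus at most one. Its trace is therefore at most $d$. Writing $H$ for Shannon entropy, Jensen's inequality gives
$$\frac1M\sum_iD(\pi^i\|Q_i)\ge-H(\pi^1)-\frac{1-\epsilon}M\sum_i\log Q_i(i)\ge-H(\pi^1)+(1-\epsilon)\log\frac Md.$$
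Let $\epsilon\to0$. ∎

The same argument applies to any scheme that replaces the alternatives by $d$ cluster representatives, since the matrix again has rank at most $d$.

## IV. CONCLUSIONS

Up to absolute constants, $d$ features can be guaranteed to keep a fraction $d/M$ of $e^D-1$, and no more. Since the normalized variance of the test is $d/2$, this describes the worst-case trade-off between variance and average detection exponent.

Several questions remain:

(i) The constants are not sharp. By (3), the saving $\log(M/d)-\Delta(M,d)$ lies asymptotically between $\log(e/2)$ and $1+\gamma$ when $d$ and $M/d$ grow. Its limit, if there is one, is unknown.

(ii) The guarantees concern the average over the list. The converse applies also to the alternative with the smallest retained divergence, but we have not proved a matching guarantee for all alternatives at once.

(iii) The converse uses a large finite alphabet. It is open whether (1) remains tight when $|\mathsf Z|$ is comparable to $M$.

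## REFERENCES

[1] D. Huang, J. Unnikrishnan, S. Meyn, V. Veeravalli, and A. Surana, "Statistical SVMs for robust detection, supervised learning, and universal classification," in *Proc. IEEE Information Theory Workshop*, 2009.

[2] J. Unnikrishnan, D. Huang, S. Meyn, A. Surana, and V. Veeravalli, "Universal and composite hypothesis testing via mismatched divergence," *IEEE Trans. Inform. Theory*, vol. 57, 2011.

[3] D. Huang and S. Meyn, "Feature extraction for universal hypothesis testing via rank-constrained optimization," arXiv:1001.3090, 2010.

[4] A. Globerson and N. Tishby, "Sufficient dimensionality reduction," *J. Mach. Learn. Res.*, vol. 3, 2003.

[5] S.-L. Huang, A. Makur, G. W. Wornell, and L. Zheng, "On universal features for high-dimensional learning and inference," arXiv:1911.09105, 2019.

[6] J. Rauh, "Optimally approximating exponential families," *Kybernetika*, vol. 49, 2013.

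[7] Z. Yang, Z. Dai, R. Salakhutdinov, and W. W. Cohen, "Breaking the softmax bottleneck: A high-rank RNN language model," in *Proc. ICLR*, 2018.

[8] O.-E. Ganea, S. Gelly, G. Bécigneul, and A. Severyn, "Breaking the softmax bottleneck via learnable monotonic pointwise non-linearities," in *Proc. ICML*, 2019.

[9] D. Achlioptas, "Database-friendly random projections: Johnson–Lindenstrauss with binary coins," *J. Comput. System Sci.*, vol. 66, 2003.

[10] O.-A. Maillard and R. Munos, "Compressed least-squares regression," in *Proc. NIPS*, 2009.

[11] J. Sethuraman, "A constructive definition of Dirichlet priors," *Statistica Sinica*, vol. 4, 1994.

[12] H. Furstenberg, "Noncommuting random products," *Trans. Amer. Math. Soc.*, vol. 108, 1963.

[13] E. Price and D. P. Woodruff, "(1+ε)-approximate sparse recovery," in *Proc. IEEE FOCS*, 2011.
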